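# Unsquared Regularization for Importance Weight Estimation under Ill-Posed Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized importance weight estimator of Azizzadenesheli (2020) when the label shift operator has no bounded inverse, as is the case in every infinite-dimensional kernel space. We show that injectivity is enough for consistency in the kernel norm, and that the weighted risk of any loss with a bridge function has a centered normal limit at the parametric rate. The estimator also remains stable when label shift is violated. We give two-sided error bounds, and show that no deterministic penalty gives the squared objective both this stability and the parametric rate.

*keywords: label shift, importance weights, compact operator, regularization, generalization.*

## 1 Introduction

Consider a clinic that has recorded the measurements of its patients together with a continuous severity score. A second clinic sees a different mix of severities and records only the measurements. If patients of equal severity look alike at both clinics, the two domains are related by label shift, and reweighting the first data set tells us how a predictor will perform on the second. However, nearby severities produce almost the same measurements, so very different weights explain the data almost equally well. Two questions arise:

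- Do the estimated weights converge, and can we put an error bar on the reweighted risk?
- What happens if the second clinic also differs in some way unrelated to severity?

Azizzadenesheli (2020) writes the weight as $1+\theta$, with $\theta$ in a reproducing kernel Hilbert space (RKHS), derives an equation $T\theta=b$, and proposes the estimator

$$\textbf{E4}:\qquad \hat\theta\in\arg\min_{\theta'}\ \|\hat T\theta'-\hat b\|+\lambda\|\theta'\|. \tag{1}$$

Neither norm is squared, and $\lambda$ is the estimation error of the operator, of order $n^{-1/2}$. The error bound proved there is proportional to $\|T^{-1}\|$. But $T$ is compact, so this bound is finite only when the RKHS has finite dimension. The experiments in that paper use the squared objective instead, and later analyses use Tikhonov, spectral or sieve estimators. To our knowledge, it has not been asked what (1) does on an ill-posed problem, or whether the missing squares matter.

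There is reason to expect failure, since (1) is inconsistent under worst-case errors of size $n^{-1/2}$ (Remark 3.1). We show that sampling errors behave differently. For every injective $T$, however ill-posed, E4 converges in the RKHS norm, with no source condition. Moreover, $T(\hat\theta-\theta)$ has a centered Gaussian limit that does not depend on the constant in $\lambda$. This gives asymptotically normal estimates of target risks without debiasing, sample splitting or smoothness-dependent tuning. We also find the limit when $T$ is not injective, and show that E4 converges to the best fitting weight when label shift is false.

We then bound the error from above and below in finite samples. Under a capacity condition, E4 improves on the available rates for rough weights, and it saturates at an explicit smoothness.

Finally, we show that the squares matter. On one fixed problem, every deterministic penalty that keeps the squared estimator bounded under drift of an irrelevant feature gives a risk error of at least $n^{-1/4-o(1)}$ when there is no drift. E4 is consistent in the first case and has error of order $n^{-1/2}$ in the second.

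## 2 Preliminaries

Let $\mathbb P$ and $\mathbb Q$ be the source and target laws on $\mathcal X\times\mathcal Y$. Let $\mathcal H$ be a real separable RKHS on $\mathcal Y$ with a measurable kernel satisfying $\kappa(y,y)\le1$, and write $\kappa_y=\kappa(y,\cdot)$. Unless stated otherwise, we assume label shift in the form

$$\mathbb Q(dx,dy)=\omega(y)\,\mathbb P(dx,dy),\qquad \omega=1+\theta,\qquad \theta\in\mathcal H .$$

Thus $0\le\omega\le B:=1+\|\theta\|$.

Let $\phi$ be a measurable map from $\mathcal X$ to the unit ball of a separable Hilbert space $\mathcal K$. For $z\in\mathcal K$ we write $z(x)=\langle z,\phi(x)\rangle$. Azizzadenesheli (2020) takes $\phi(x)=\kappa_{u(x)}$ for a fixed predictor $u$. A kernel on $\mathcal X$ is another choice.

We observe $n$ labeled source points and $m$ unlabeled target points, all independent, with empirical measures $\mathbb P_n$ and $\mathbb Q_m$. The noise level is

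$$\eta=n^{-1/2}+m^{-1/2}.$$

Limits are taken as $n,m\to\infty$ with the laws fixed. For a loss $\ell$ with values in $[0,1]$ and a predictor $f$, let $\ell_f(x,y)=\ell(y,f(x))$ and $L(f,\mathbb Q)=\mathbb E_{\mathbb Q}[\ell_f]$.

We use two standard facts about separable Hilbert spaces. Bounded i.i.d. vectors satisfy the central limit theorem. Independent centered vectors $\chi_i$ of norm at most $c$ satisfy, with probability at least $1-\delta$ (Pinelis, 1994),

$$\Big\|\frac1n\sum_{i=1}^n\chi_i\Big\|\le c\sqrt{2\log(2/\delta)/n}. \tag{2}$$

## 3 Problem Setup

### 3.1 The Operator Equation

Define $T:\mathcal H\to\mathcal K$ and $b\in\mathcal K$ by

$$Th=\mathbb E_{\mathbb P}[h(Y)\phi(X)],\qquad b=\mathbb E_{\mathbb Q}[\phi(X)]-\mathbb E_{\mathbb P}[\phi(X)].$$

Label shift gives $T\theta=b$. The operator $T=\mathbb E_{\mathbb P}[\phi(X)\otimes\kappa_Y]$ is Hilbert–Schmidt, hence compact. Let $\Pi$ be the orthogonal projection onto the closure of its range, and let $\Pi^\perp=I-\Pi$.

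Let $\hat T$ and $\hat b$ be the empirical versions of $T$ and $b$. The two sampling errors are

$$D=\hat T-T,\qquad \xi=\hat b-\hat T\theta=(\mathbb Q_m-\mathbb Q)[\phi]-(\mathbb P_n-\mathbb P)[\omega\phi].$$

### 3.2 The Estimator

The objective in (1) is convex, continuous and coercive. We take its minimizer of least norm, and write $\hat\rho=\hat b-\hat T\hat\theta$ for the residual. The optimality condition says that there are $\hat s\in\mathcal K$ and $\hat v\in\mathcal H$, both of norm at most one, such that

$$\hat\rho=\|\hat\rho\|\,\hat s,\qquad \hat\theta=\|\hat\theta\|\,\hat v,\qquad \hat T^*\hat s=\lambda\hat v. \tag{3}$$

For $\mu>0$, the squared (ridge) estimator is

$$\tilde\theta_\mu=\arg\min_{\theta'}\ \|\hat T\theta'-\hat b\|^2+\mu\|\theta'\|^2 .$$

When $\hat\rho$ and $\hat\theta$ are nonzero, (3) is the normal equation of this problem, and

$$\hat\theta=\tilde\theta_{\hat\mu},\qquad \hat\mu=\lambda\|\hat\rho\|/\|\hat\theta\|. \tag{4}$$

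So E4 chooses its own ridge parameter. For $\lambda\asymp\eta$ and $\theta\neq0$, this parameter is of order at most $\eta^2$ when the model fits, and of order $\eta$ when a residual remains.

**Remark 3.1.** Bounds on the sizes of the errors cannot prove consistency. Let $T$ be injective and of infinite rank, with singular system $Te_j=\sigma_jf_j$. Take $\hat T=T$, $\hat b=b+\eta f_j$ and $\lambda=c\eta$, where $\eta=\sigma_j/(2c)$ and $j\to\infty$. If $\hat\theta\to\theta$, then $\langle f_j,\hat\rho\rangle=\eta+o(\eta)$, and comparison with $\theta$ in (1) gives $\|\hat\rho\|\le\eta+o(\eta)$. This contradicts $\|T^*\hat\rho\|\le\lambda\|\hat\rho\|$, which follows from (3).

## 4 Estimation and Generalization

### 4.1 Consistency and the Limit Law

The normalized errors $f_j$ in Remark 3.1 have no convergent subsequence. Normalized sampling errors lie in a compact set with high probability, so it is enough to understand convergent sequences.

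**Lemma 4.1.** *Let $\eta_k\to0$ and $\lambda_k/\eta_k\to c\in(0,\infty)$. Let $g_k\to g$ in $\mathcal K$, and let $G_k\to G$ in operator norm, with $G$ compact. For any $b\in\mathcal K$, let $\theta_k$ minimize*
$$\|(T+\eta_kG_k)\theta'-b-\eta_kg_k\|+\lambda_k\|\theta'\|.$$

*(a) Suppose that $b$ is in the range of $T$, and that $T$ is injective or $b\ne0$. Then*
$$\theta_\infty=\arg\min_{\theta':\,T\theta'=b}\ \|\Pi^\perp(g-G\theta')\|+c\|\theta'\| \tag{5}$$
*exists and is unique. Moreover, $\theta_k\to\theta_\infty$ and $\eta_k^{-1}(T\theta_k-b)\to\Pi(g-G\theta_\infty)$ in norm.*

*(b) Suppose that $T$ is injective and that $\theta$ minimizes $\|T\theta'-b\|$. Then $\theta_k\to\theta$ in norm.*

The proof is in A.1. The next two theorems are deduced from it in A.2.

**Theorem 4.1.** *Let $\lambda\asymp\eta$.*

*(i) If $T$ is injective, then*
$$\|\hat\theta-\theta\|=o_P(1),\qquad \|T(\hat\theta-\theta)-\Pi\xi\|=o_P(\eta).$$

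*(ii) Let $T$ be arbitrary and $b\neq0$. Suppose that $\lambda/\eta\to c$ and that $n/m$ converges in $[0,\infty]$. Let $(G,g)$ be the Gaussian limit of $\eta^{-1}(D,\hat b-b)$, and define $\theta_\infty$ by (5). Then, in distribution in $\mathcal H\times\mathcal K$,*
$$\big(\hat\theta,\ \eta^{-1}T(\hat\theta-\theta)\big)\ \to\ \big(\theta_\infty,\ \Pi(g-G\theta_\infty)\big).$$

If $T$ has dense range, $\theta_\infty$ is the solution of least norm. Otherwise, the part of the noise that no weight can explain enters the choice among solutions.

At a fixed confidence level, the penalty of Azizzadenesheli (2020) satisfies $\lambda\asymp\eta$ when $n=O(m)$. That penalty does not involve $m$, and Theorem 5.1(iii) shows that it can fail when $n$ is much larger than $m$.

**Theorem 4.2 (Without label shift).** *Let the target law be arbitrary and $\lambda\asymp\eta$. If $T$ is injective and $\|T\theta'-b\|$ has a minimizer $\theta\in\mathcal H$, then $\|\hat\theta-\theta\|=o_P(1)$.*

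In particular, suppose a label shift is accompanied by a drift that moves $b$ orthogonally to the range of $T$. Then E4 still recovers the true weight, whatever the size of the drift.

### 4.2 Rates of Convergence

Let $\theta\ne0$ and $v=\theta/\|\theta\|$. With $W_t=t(TT^*+t^2)^{-1/2}$, we replace $\|T^{-1}\|$ by two functions:

$$A(\lambda)=\min_{\|z\|\le1/\lambda}\|v-T^*z\|,\qquad \psi(t)=\operatorname*{ess\,sup}_{\mathbb P}\|W_t\phi(X)\|.$$

The first measures how rough the weight is. The second measures how much of a feature vector lies along singular values below $t$. Let $K=\sqrt{8\log(6/\delta)}$.

**Lemma 4.2.** *For each $t>0$, with probability at least $1-\delta$,*
$$\|W_tD\|\le K\eta\psi(t),\qquad \|W_t\xi\|\le BK\eta\psi(t).$$
*On this event, every $s\in\mathcal K$ satisfies*
$$\max\big\{\|D^*s\|,\ |\langle s,\xi\rangle|/B\big\}\le K\eta\psi(t)\big(\|s\|+\|T^*s\|/t\big). \tag{6}$$

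The first claim follows by applying (2), at level $\delta/3$, to the centered versions of $W_t\phi\otimes\kappa_Y$ and $\omega W_t\phi$ under $\mathbb P$, and of $W_t\phi$ under $\mathbb Q$. The second follows from $\|W_t^{-1}s\|^2=\|s\|^2+\|T^*s\|^2/t^2$.

**Theorem 4.3.** *Let $\lambda,\epsilon_0>0$ satisfy $K\eta\,\psi(\lambda\epsilon_0)\le\lambda\epsilon_0^2$, and suppose that $\epsilon:=\max\{\epsilon_0,A(2\lambda)\}\le1/8$. With probability at least $1-\delta$,*
$$\frac{\|\theta\|}{2}\big(A(\lambda)-2\epsilon_0\big)\ \le\ \|\hat\theta-\theta\|\ \le\ \frac{CB^2}{\|\theta\|}\,\epsilon,$$
*where $C$ is an absolute constant.*

The proof is in A.3. To obtain exponents, let $S(t)=\|\mathbf 1_{[0,t^2]}(T^*T)\,\theta\|$ be the norm of the part of $\theta$ along singular values at most $t$.

**Theorem 4.4.** *Let $\lambda\asymp\eta$. Suppose that $\psi(t)\lesssim t^p$ and $S(t)\lesssim t^\nu$ as $t\to0$, where $0<p<1$ and $\nu>0$. Then*
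$$\|\hat\theta-\theta\|=O_P\big(\eta^{\bar\nu/(1-\bar\nu)}\big),\qquad \bar\nu=\min\{\nu,p/2\}.$$
*The error is also at least a constant times this rate in each of the following cases.*

*(i) With probability tending to one, if $\nu<p/2$ and $S(t)\asymp t^\nu$.*

*(ii) With probability bounded away from zero, if $\nu>p/2$, $m=O(n)$ and $\mathbb E_{\mathbb Q}\|W_t(\phi-\mathbb E_{\mathbb Q}\phi)\|^2\gtrsim t^{2p}$.*

The proof is in A.4. Part (ii) says that smoothness beyond $p/2$ does not help E4.

As an example, take $m=n$, uniform source labels on the circle, and a translation-invariant Sobolev kernel of order $\beta>1/2$. Let $\phi(x)=\kappa_{u(x)}$, where $u(X)$ is $Y$ plus independent noise whose Fourier coefficients have modulus $\asymp(1+|k|)^{-\tau}$. The singular values are $\sigma_k\asymp(1+|k|)^{-2\beta-\tau}$, and for every $x$,

$$\|W_t\phi(x)\|^2\asymp\sum_k\frac{(1+|k|)^{-2\beta}\,t^2}{\sigma_k^2+t^2}\asymp t^{2p},\qquad p=\frac{\beta-1/2}{2\beta+\tau}.$$

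The variance condition in (ii) holds because $\|W_t\mathbb E_{\mathbb Q}\phi\|=\|W_tT\omega\|\le t\|\omega\|$. A weight of Sobolev order $r>\beta$ has $\nu=(r-\beta)/(2\beta+\tau)$, so the rate is

$$n^{-(\bar r-\beta)/(6\beta+2\tau-2\bar r)},\qquad \bar r=\min\{r,\tfrac32\beta-\tfrac14\}.$$

The classical deconvolution rate in this norm, with known noise, is $n^{-(r-\beta)/(2r+2\tau+1)}$ (see Johannes and Schwarz, 2013). The two agree at exactly one smoothness, $r=\frac32\beta-\frac14$, which does not depend on $\tau$.

Theorem 4.3 gives a vanishing bound for $\lambda\asymp\eta$ only when the features lie in the closed range of $T$. The next result treats features that leave it. Let $V_t=t(T^*T+t^2)^{-1/2}$.

**Proposition 4.1.** *Let $T$ be injective, $\theta\neq0$, $\lambda\asymp\eta$ and $m=O(n)$. If $\Pi^\perp\phi(X)$ is not $\mathbb Q$-almost surely constant, then*
$$\|\hat\theta-\theta\|^2=O_P\big(\|V_\eta\theta\|^2+\mathbb E_{\mathbb P}\|V_\eta\kappa_Y\|^2+\mathbb E_{\mathbb P}\|W_\eta\Pi\phi(X)\|^2\big).$$

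The proof is in A.5. All three terms tend to zero by dominated convergence.

**Remark 4.1 (Comparison with Liu and Guo, 2026).** For $m=n$ and a solution in the range of $(T^*T)^\iota$, Liu and Guo obtain the RKHS rate $n^{-\iota/(2\iota+2)}$ with a penalty tuned to $\iota$. This condition gives $\nu=2\iota$. For $\iota\le p/4$, Theorem 4.4 gives $n^{-\iota/(1-2\iota)}$. The exponent is more than twice theirs, and neither $\iota$ nor $p$ needs to be known. Their result needs no capacity condition, and for large $\iota$ it can be better than the saturated rate of E4.

### 4.3 Generalization

We use the same source sample for the weights and for the weighted empirical risk

$$\hat L(f)=\mathbb P_n[(1+\hat\theta)\,\ell_f].$$

Let $a_f=\mathbb E_{\mathbb P}[\ell_f\,\kappa_Y]$. We call $z\in\mathcal K$ a *bridge* for $f$ if $T^*z=a_f$. This holds whenever $\mathbb E[z(X)\mid Y]=\mathbb E[\ell_f\mid Y]$.

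For example, let $X=Y+\varepsilon$ with $Y$ and $\varepsilon$ real, bounded and independent, and let $\phi$ come from a Sobolev kernel on an interval containing $X$. Every polynomial predictor then has a bridge under a rescaled squared loss. Indeed, $\mathbb E[\ell_f\mid Y]$ is a polynomial, and $z\mapsto\mathbb E\,z(\cdot+\varepsilon)$ is a bijection on polynomials.

**Theorem 4.5 (Generalization Guarantee).** *(i) If $\hat f$ minimizes $\hat L$ over a class $\mathbb F$, then*
$$L(\hat f,\mathbb Q)-\inf_{f\in\mathbb F}L(f,\mathbb Q)\le2\|\hat\theta-\theta\|+2\sup_{f\in\mathbb F}\big|(\mathbb P_n-\mathbb P)[\omega\ell_f]\big|.$$

*(ii) Let $T$ be injective and $\lambda\asymp\eta$. Suppose that $f$ has a bridge, and let $z$ be the one of least norm. Then*
$$\hat L(f)-L(f,\mathbb Q)=(\mathbb P_n-\mathbb P)[\omega(\ell_f-z)]+(\mathbb Q_m-\mathbb Q)[z]+o_P(\eta).$$
*If both variances below are positive, then in distribution*
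$$\frac{\hat L(f)-L(f,\mathbb Q)}{\sqrt{\operatorname{Var}_{\mathbb P}[\omega(\ell_f-z)]/n+\operatorname{Var}_{\mathbb Q}[z]/m}}\ \to\ \mathcal N(0,1).$$

The proof is in A.6. The last term in (i) is the usual error with known weights. By Theorem 4.1, the excess risk therefore vanishes for every injective $T$ whenever that term does.

**Remark 4.2 (Comparison with earlier risk estimates).** The order $O_P(\eta)$ for $T(\hat\theta-\theta)$ is already in Azizzadenesheli (2020, Lemma 4.6). The new point in (ii) is that the penalty and the operator error leave no bias at that order.

Liu, Wang and Han (2026) prove normality for sieve weights. They assume that the sieve matrices are uniformly well conditioned. For bounded bases, their sufficient conditions include Hölder smoothness above $5/2$ for the weight and above $3d/2$ for their analogue of the bridge, where $d=\dim\mathcal X$. With Sobolev kernels, (ii) needs Sobolev smoothness above $1/2$ and $d/2$, and no conditioning assumption. They also prove semiparametric efficiency, which we do not claim.

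## 5 Comparison on a Synthetic Problem

We compare the two objectives analytically. Let $\mathcal X=\mathcal Y=\{-1,1\}^{\mathbb N}$, which can be identified with the Cantor set in $\mathbb R$. Let

$$\kappa(y,y')=\sum_{j\ge1}4^{-j}y_jy'_j,\qquad \phi(x)=\kappa_x.$$

The functions $e_j(y)=2^{-j}y_j$ form an orthonormal basis of $\mathcal H$.

In the source domain, the $Y_j$ and $X_1$ are independent fair signs. The other covariates are $X_{j+1}=Y_j\varepsilon_j$, where the $\varepsilon_j$ are further independent signs with means $2^{-j^2}$. Then

$$Te_j=\sigma_je_{j+1},\qquad \sigma_j=2^{-(j+1)^2}.$$

So $T$ is injective, and $e_1$ is orthogonal to its range. We consider two targets:

- $\mathbb Q^0$ is the label shift with $\theta=\sum_j2^{-j}e_j$.
- $\mathbb Q^1$ is the same, except that the irrelevant feature $X_1$ always equals $1$. Here $b=T\theta+\rho$, with $\rho=e_1/2$.

We evaluate the constant predictor $f\equiv(-1,-1,\dots)$ under the loss $\ell(y,y')=\sum_j\sigma_j\mathbf 1\{y_j\ne y_j'\}$. It has the bridge $z=\sum_j2^{-j-1}e_{j+1}$.

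By Theorems 4.2 and 4.5, E4 with $\lambda\asymp\eta$ is consistent under both targets, and its risk error under $\mathbb Q^0$ is $O_P(\eta)$. Let $\tilde L_\mu$ be the weighted empirical risk computed from $\tilde\theta_\mu$.

**Lemma 5.1.** *Let $m=n$ and $0<\gamma<1/2$.*

*(a) Under $\mathbb Q^1$, $\inf\{\|\tilde\theta_\mu\|:\mu\le n^{-1/2-\gamma}\}\to\infty$ in probability.*

*(b) There is an increasing function $R$, with $R(\mu)\ge\mu^{1/2+o(1)}$ as $\mu\to0$, such that under $\mathbb Q^0$,*
$$\sup_{\mu\ge1/n}\big|\tilde L_\mu(f)-L(f,\mathbb Q^0)+R(\mu)\big|=O_P(n^{-1/2}).$$

**Theorem 5.1.** *In this problem the following hold, with all limits in probability.*

*(i) Let $m=n$, and let $\mu_n>0$ be any deterministic sequence. If $\|\tilde\theta_{\mu_n}\|=O_P(1)$ under $\mathbb Q^1$, then under $\mathbb Q^0$, for every $\gamma>0$,*
$$n^{1/4+\gamma}\,|\tilde L_{\mu_n}(f)-L(f,\mathbb Q^0)|\to\infty.$$

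*(ii) Let $m=n$ and $\lambda=n^{-a}$. If $a>1/2$, then E4 is inconsistent under $\mathbb Q^1$. If $0<a<1/2$, then $\sqrt n\,|\hat L(f)-L(f,\mathbb Q^0)|\to\infty$ under $\mathbb Q^0$.*

*(iii) If $n=m^2$ and $\lambda\asymp n^{-1/2}$, then $\|\hat\theta\|\to\infty$ under $\mathbb Q^0$.*

The proofs are in A.7 and A.8. Part (i) concerns deterministic penalties; by (4), E4 is itself a data-driven ridge rule that avoids this trade-off. Part (ii) shows that $1/2$ is the only exponent for which it does so.

## 6 Related Works

Moment matching for label shift was developed by Zhang et al. (2013), Lipton et al. (2018) and Azizzadenesheli et al. (2019). For continuous labels, Kim et al. (2024) and Liu and Guo (2026) obtain rates under source conditions. Lee et al. (2025) and Liu, Wang and Han (2026) construct asymptotically normal estimators of target parameters.

The objective (1) and its position on the ridge path appear in robust least squares (El Ghaoui and Lebret, 1997). Pires and Szepesvári (2012) bound its residual, and the analysis of Azizzadenesheli (2020) builds on theirs. Burger and Osher (2004) show that an unsquared data term acts as an exact penalty under a source condition. The closest limit theory we know is that of Qu and Kwon (2024), for a square-root ridge estimator in finite-dimensional instrumental regression.

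Harrach et al. (2020) use the structure of averaged i.i.d. noise to go beyond worst-case regularization theory for a known operator. Passing to a limiting convex program, as in Lemma 4.1, is a standard method (Knight and Fu, 2000). The function $A$ is a distance function in the sense of Hofmann (2006), and $\psi$ is a variant of the effective dimension of Caponnetto and De Vito (2007).

Theorem 4.5(ii) is a plug-in property in the spirit of Bickel and Ritov (2003). Hirshberg et al. (2019) prove such a property for lightly penalized kernel regression, where no operator equation has to be solved. The role of bridge conditions in parametric rates is studied by Severini and Tripathi (2012). Bennett et al. (2023) obtain normality in general inverse problems by debiasing with a second estimated function. Babii and Florens (2017) treat non-injective operators, and Shen et al. (2026) treat equations with no solution. Our limit theorems are for fixed laws; Graham and Rotnitzky (2026) describe obstacles to uniform inference in related models.

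## 7 Conclusion

The estimator E4 does not need a bounded inverse. With a penalty at the noise level, it is consistent whenever the operator is injective, it estimates bridged risks without first-order bias, and it tolerates violations of label shift. The penalty should reflect both sample sizes, and the norms should be left unsquared. The cost is a saturated rate for smooth weights.

We assumed throughout that the shift lies in the RKHS, and we did not prove a lower bound matching Proposition 4.1. Both are natural directions for future work.

# Appendix

## A Proofs

We write $h=\hat\theta-\theta$, so that $\hat\rho=\xi-\hat Th$. We use repeatedly that weak convergence in a Hilbert space, together with convergence of the norms to the norm of the limit, implies convergence in norm.

### A.1 Proof of Lemma 4.1

**(a)** Let $\Psi$ be the objective in (5), and let $\Psi^*$ be its infimum over $\Theta=\{\theta':T\theta'=b\}$. There is at most one minimizer. This is clear if $T$ is injective. If $b\ne0$, any two distinct points of $\Theta$ are linearly independent, so the norm is strictly convex on $\Theta$.

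After division by $\eta_k$, the point $\theta_k$ minimizes
$$\Psi_k(\theta')=\|g_k-G_k\theta'-\eta_k^{-1}(T\theta'-b)\|+(\lambda_k/\eta_k)\|\theta'\|.$$
For $\theta'\in\Theta$ and $x\in\mathcal H$,
$$\Psi_k(\theta'+\eta_kx)\to\|g-G\theta'-Tx\|+c\|\theta'\|.$$
Taking the infimum over $x$, and then over $\theta'$, gives $\limsup\Psi_k(\theta_k)\le\Psi^*$.

Hence $\theta_k$ and $d_k=\eta_k^{-1}(T\theta_k-b)$ are bounded. Every subsequence has a further subsequence along which they converge weakly, say to $\bar\theta$ and $d$. Then $\bar\theta\in\Theta$. Also $\Pi^\perp d=0$, because each $d_k$ is in the range of $T$. The residuals $r_k=g_k-G_k\theta_k-d_k$ converge weakly to $r=g-G\bar\theta-d$. Therefore
$$
\begin{aligned}
\Psi^*\le\Psi(\bar\theta)&=\|\Pi^\perp r\|+c\|\bar\theta\|\le\|r\|+c\|\bar\theta\|\\
&\le\liminf\|r_k\|+c\liminf\|\theta_k\|\le\limsup\Psi_k(\theta_k)\le\Psi^* .
\end{aligned}
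$$

All these inequalities are equalities. Thus $\bar\theta=\theta_\infty$, $\Pi r=0$, $\|r_k\|\to\|r\|$ and $\|\theta_k\|\to\|\theta_\infty\|$. So $\theta_k$ and $r_k$ converge in norm, and
$$d_k\to g-G\theta_\infty-r=\Pi(g-G\theta_\infty).$$
The limits do not depend on the subsequence, so the whole sequence converges.

**(b)** Let $\rho=b-T\theta$, so that $\Pi\rho=0$. Put
$$h_k=\theta_k-\theta,\qquad \zeta_k=g_k-G_k\theta,\qquad \varrho_k=\|\rho+\eta_k\Pi^\perp\zeta_k\|.$$
The residual at $\theta+x$ is
$$(\rho+\eta_k\Pi^\perp\zeta_k)+(\eta_k\Pi\zeta_k-Tx)-\eta_kG_kx,$$
and the first two terms are orthogonal.

Take $x=\eta_kx'$, with $Tx'$ arbitrarily close to $\lim\Pi\zeta_k$. This shows that the minimum of the objective is at most $\varrho_k+\lambda_k\|\theta\|+o(\eta_k)$. Bounding the objective at $\theta_k$ from below, we get
$$\Big[\sqrt{\varrho_k^2+\|Th_k-\eta_k\Pi\zeta_k\|^2}-\varrho_k\Big]+\lambda_k(\|\theta_k\|-\|\theta\|)\le\eta_k\|G_kh_k\|+o(\eta_k). \tag{7}$$

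Let $M_k=1+\|h_k\|$. By (7), the bracket is $O(\eta_kM_k)$. Since $\varrho_k$ is bounded, $\|Th_k\|/M_k=O(\sqrt{\eta_k})$. By injectivity, the bounded sequence $h_k/M_k$ tends weakly to zero. Compactness of $G$ then gives $\|G_kh_k\|=o(M_k)$.

The bracket is nonnegative, so (7) now yields $\|\theta_k\|\le\|\theta\|+o(M_k)$. It follows that $M_k$ is bounded, that $\theta_k\to\theta$ weakly, and that $\limsup\|\theta_k\|\le\|\theta\|$. Hence $\theta_k\to\theta$ in norm. ∎

### A.2 Proof of Theorems 4.1 and 4.2

By the central limit theorem, $Z=\eta^{-1}(D,\hat b-b)$ is tight in the product of the Hilbert–Schmidt space and $\mathcal K$. This does not use label shift.

Suppose one of the $o_P$ claims fails. Then there are a compact set, and a sequence of sample sizes and outcomes, for which $Z$ lies in that set and the normalized error stays above a positive constant. Along a subsequence, $Z$ and $\lambda/\eta$ converge. This contradicts Lemma 4.1(a) in the case of Theorem 4.1(i), where $\theta_\infty=\theta$. It contradicts Lemma 4.1(b) in the case of Theorem 4.2.

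For Theorem 4.1(ii), $Z$ converges in distribution to $(G,g)$. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) states that if $F_k(z_k)\to F(z)$ whenever $z_k\to z$, and $Z_k\to Z_\infty$ in distribution, then $F_k(Z_k)\to F(Z_\infty)$ in distribution. Lemma 4.1(a) verifies its hypothesis. ∎

### A.3 Proof of Theorem 4.3

We work on the event of Lemma 4.2 with $t=\lambda\epsilon_0$. Let $N(s)=\lambda\epsilon^2\|s\|+\epsilon\|T^*s\|$. By (6),
$$\|D^*s\|\le N(s),\qquad |\langle s,\xi\rangle|\le BN(s).$$
Since $\|T^*s\|\le\|\hat T^*s\|+N(s)$ and $\epsilon\le1/8$,
$$N(s)\le\tfrac87\big(\lambda\epsilon^2\|s\|+\epsilon\|\hat T^*s\|\big). \tag{8}$$
In particular, $N(\hat s)\le2\lambda\epsilon$ by (3). Let $d=\|\hat v-v\|$.

**Lower bound.** The estimates above also hold with $\epsilon_0$ in place of $\epsilon$. Taking $z=\hat s/\lambda$ in the definition of $A$ gives $A(\lambda)\le d+2\epsilon_0$. The identity $\|\theta\|(\hat v-v)=h+(\|\theta\|-\|\hat\theta\|)\hat v$ gives
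$$\|\theta\|\,d\le2\|h\|. \tag{9}$$
Together these prove the lower bound.

**Upper bound.** Choose $s_0$ with
$$\|s_0\|\le1/2,\qquad \|v-T^*s_0/\lambda\|=A(2\lambda).$$
Then $N(s_0)\le2\lambda\epsilon$, so $\hat T^*s_0=\lambda(v-a)$ for some $a$ with $\|a\|\le3\epsilon$. Put $s_1=\hat s-s_0$. We have $\hat T^*s_1=\lambda(\hat v-v+a)$, and (8) gives $N(s_1)\le\lambda\epsilon(2d+6\epsilon)$. By (3),
$$\tfrac12\|\hat\rho\|\le\langle s_1,\hat\rho\rangle=\langle s_1,\xi\rangle-\langle\hat T^*s_1,h\rangle, \tag{10}$$
and
$$\langle\hat v-v,h\rangle=(\|\hat\theta\|+\|\theta\|)(1-\langle\hat v,v\rangle)\ge\tfrac12\|\theta\|d^2.$$
Therefore
$$\frac{\|\hat\rho\|}{2\lambda}+\frac{\|\theta\|d^2}{2}\le B\epsilon(2d+6\epsilon)+3\epsilon\|h\|. \tag{11}$$

We now bound the two components of $h$. First,
$$\lambda(\|\hat\theta\|-\|\theta\|)\le\lambda\langle\hat v,h\rangle=\langle\hat s,\xi\rangle-\|\hat\rho\|\le2B\lambda\epsilon.$$
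So $\|\hat\theta\|\le2B$, and the component of $h$ orthogonal to $v$ has norm at most $2Bd$. Second, $\lambda\langle v-a,h\rangle=\langle s_0,\xi-\hat\rho\rangle$. With (11), this gives
$$|\langle v,h\rangle|\le3\epsilon\|h\|+2B\epsilon+\frac{\|\hat\rho\|}{2\lambda}\le6\epsilon\|h\|+2B\epsilon+B\epsilon(2d+6\epsilon).$$

Adding the two components and using $\epsilon\le1/8$, we obtain $\|h\|\le11B(\epsilon+d)$. Substituting in (11) gives $\|\theta\|d^2\le78B\epsilon(\epsilon+d)$. Hence either $d\le\epsilon$ or $d\le156B\epsilon/\|\theta\|$. Since $B\ge\|\theta\|$, the upper bound follows. ∎

### A.4 Proof of Theorem 4.4

Let $\epsilon_*=\eta^{p/(2-p)}$ and $t_*=\lambda\epsilon_*$, so that $\eta t_*^p\asymp\lambda\epsilon_*^2$. For each fixed $\delta$, a constant multiple of $\epsilon_*$ is a valid $\epsilon_0$ in Theorem 4.3.

We may assume $\nu<1$, by reducing $\nu$ to a value in $(p/2,1)$ if necessary. Let
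$$z_t=T(T^*T)^{-1}\mathbf 1_{(t^2,\infty)}(T^*T)\,v.$$
Then $\|v-T^*z_t\|=S(t)/\|\theta\|\lesssim t^\nu$, and
$$\|z_t\|^2\le\|\theta\|^{-2}\sum_{i\ge0}(2^it)^{-2}S(2^{i+1}t)^2\lesssim t^{2\nu-2}.$$
Taking $t$ to be a large multiple of $\lambda^{1/(1-\nu)}$ gives $A(2\lambda)\lesssim\lambda^{\nu/(1-\nu)}$. The upper bound now follows from Theorem 4.3.

**(i)** Projecting onto singular values at most $t$ gives $A(\lambda)\ge S(t)/\|\theta\|-t/\lambda$. Taking $t$ to be a small multiple of $\lambda^{1/(1-\nu)}$ gives $A(\lambda)\gtrsim\lambda^{\nu/(1-\nu)}$. This dominates $\epsilon_0$ for every fixed $\delta$, so the lower bound in Theorem 4.3 applies.

**(ii)** Let $U=\|W_{t_*}\xi\|/(\lambda\epsilon_*^2)$. The variance assumption and $m=O(n)$ give $\mathbb EU^2\gtrsim1$. Integrating the tail bound of Lemma 4.2 gives $\mathbb EU^4\lesssim1$. By the Paley–Zygmund inequality, $U\ge c_1$ with probability at least $c_0$, for constants $c_0,c_1>0$.

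Fix a small $\gamma\in(0,1)$. Intersect this event with those of Lemma 4.2 at $t=\lambda$, $t=t_*$ and $t=\gamma t_*$, each with $\delta=c_0/6$. The intersection has probability at least $c_0/2$. Suppose that $\|h\|\le\gamma\epsilon_*$ at one of its outcomes. The constants $C$ below do not depend on $\gamma$.

Take $s_0$ and $s_1$ as in A.3. Inequality (6) at $t=\lambda$, together with (3), gives
$$\|D^*\hat s\|+\|D^*s_0\|\le C\lambda^{1+p}=o(t_*),$$
where the last step uses $p<1$. Also $A(2\lambda)=o(\epsilon_*)$, because $\nu>p/2$. By (9), both $\|T^*s_1\|$ and $\|\hat T^*s_1\|$ are therefore at most $C\gamma t_*$ for large samples. Now (10), with (6) at $t=\gamma t_*$, gives
$$\|\hat\rho\|\le C(\gamma^p+\gamma^2)\lambda\epsilon_*^2.$$

On the other hand, $\|W_{t_*}\|\le1$ and $\|W_{t_*}T\|\le t_*$, and for large samples $\|W_{t_*}D\|\le t_*$. Hence
$$\|\hat\rho\|\ge\|W_{t_*}\xi\|-2t_*\|h\|\ge(c_1-2\gamma)\lambda\epsilon_*^2.$$
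For small $\gamma$ the two bounds contradict each other. So $\|h\|>\gamma\epsilon_*$ on the whole intersection. ∎

### A.5 Proof of Proposition 4.1

By Theorem 4.1, $\hat\rho=\Pi^\perp\xi+o_P(\eta)$. By assumption, there is a unit vector $e$ orthogonal to the range of $T$ with $\operatorname{Var}_{\mathbb Q}\langle e,\phi\rangle>0$. Since $m=O(n)$, every subsequential limit of $\langle e,\xi\rangle/\eta$ is a nondegenerate normal law. Thus (4) holds with probability tending to one, and both $\hat\mu/\eta^2$ and its reciprocal are $O_P(1)$.

Let $k=(T^*T+\hat\mu)^{-1}T^*\xi$ and $x=h-k$. Then
$$\|\xi-Tk\|\le\|\xi\|,\qquad \|k\|=O_P(\eta^{-1}\|W_\eta\Pi\xi\|).$$
The normal equation gives
$$(\hat T^*\hat T+\hat\mu)x=D^*(\xi-Tk)-\hat T^*Dk-\hat\mu\theta .$$

Put $J^2=\|\hat Tx\|^2+\hat\mu\|x\|^2$. Since $\|D\|=O_P(\eta)$, we have $\|x\|\le\|V_\eta^{-1}x\|=O_P(J/\eta)$. Taking the inner product of the normal equation with $x$ gives
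$$J^2\le O_P(J/\eta)\big(\|V_\eta D^*\|\,\|\xi\|+\hat\mu\|V_\eta\theta\|\big)+J\|D\|\,\|k\|.$$
Hence
$$\|h\|=O_P\big(\eta^{-1}\|V_\eta D^*\|+\|V_\eta\theta\|+\eta^{-1}\|W_\eta\Pi\xi\|\big).$$
Markov's inequality finishes the proof, because
$$\mathbb E\|V_\eta D^*\|^2\le\eta^2\,\mathbb E_{\mathbb P}\|V_\eta\kappa_Y\|^2,\qquad \mathbb E\|W_\eta\Pi\xi\|^2\le B^2\eta^2\,\mathbb E_{\mathbb P}\|W_\eta\Pi\phi\|^2.\qquad∎$$

### A.6 Proof of Theorem 4.5

Let $\hat a_f=\mathbb P_n[\ell_f\kappa_Y]$, which has norm at most one. Then
$$\hat L(f)-L(f,\mathbb Q)=(\mathbb P_n-\mathbb P)[\omega\ell_f]+\langle\hat a_f,h\rangle. \tag{12}$$
The excess risk of $\hat f$ is at most twice the supremum over $\mathbb F$ of the absolute value of (12). This proves (i).

For (ii), the bridge of least norm satisfies $\Pi z=z$, and $\|\hat a_f-a_f\|=O_P(\eta)$. The two conclusions of Theorem 4.1(i) give
$$\langle\hat a_f,h\rangle=\langle z,Th\rangle+o_P(\eta)=\langle z,\xi\rangle+o_P(\eta).$$
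Since $\langle z,\xi\rangle=(\mathbb Q_m-\mathbb Q)[z]-(\mathbb P_n-\mathbb P)[\omega z]$, this is the stated expansion. Its two terms are independent averages of bounded variables, so normality follows. ∎

### A.7 Proof of Lemma 5.1

Let $j(\mu)$ be the least $j$ with $\sigma_j^2\le\mu$. Then $j(\mu)=O(\sqrt{\log(1/\mu)})$. Since $\sigma_j/\sigma_{j-1}=2^{-2j-1}$, as $\mu\to0$ we have
$$2^{j(\mu)}=\mu^{-o(1)},\qquad \sigma_{j(\mu)}=\mu^{1/2+o(1)}. \tag{13}$$

**(a)** The norm $\|\tilde\theta_\mu\|$ is nonincreasing in $\mu$, so it suffices to take $\mu=n^{-1/2-\gamma}$. Fix $M$. The estimates involving $\tilde\theta_\mu$ below are made on the event $\mathcal E=\{\|\tilde\theta_\mu\|\le M\}$.

The residual is
$$r=\hat b-\hat T\tilde\theta_\mu=\rho-T(\tilde\theta_\mu-\theta)+O_P(n^{-1/2}).$$
Comparing the objective with its value at $\theta$ gives $\|r\|^2\le\|\rho\|^2+o_P(1)$. Since $\rho$ is orthogonal to the range of $T$, it follows that $r=\rho+o_P(1)$.

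Let $j=j(\mu)$. The $j$th normal equation is
$$\mu\langle\tilde\theta_\mu,e_j\rangle=\sigma_j\langle e_{j+1},r\rangle+\langle De_j,r\rangle.$$
Here $\langle e_{j+1},r\rangle=O_P(\sigma_j+n^{-1/2})=O_P(\sqrt\mu)$, so $\langle De_j,r\rangle=O_P(\mu)$. We also have
$$\|De_j\|=O_P(2^{-j}n^{-1/2}),\qquad \langle De_j,\rho\rangle=2^{-j-2}\,\mathbb P_n[X_1Y_j].$$
By (13), on $\mathcal E$,
$$\sqrt n\,\mathbb P_n[X_1Y_j]=O_P(2^j\sqrt n\,\mu)+o_P(1)=o_P(1).$$
The left side is a normalized sum of $n$ independent fair signs, so it converges in distribution to $\mathcal N(0,1)$. Hence the probability of $\mathcal E$ tends to zero.

**(b)** Let $\theta_\mu=(T^*T+\mu)^{-1}T^*T\theta$ and $r_\mu=T(\theta-\theta_\mu)$. Then
$$\|\theta_\mu\|\le\|\theta\|,\qquad \|r_\mu\|\le\sqrt\mu\,\|\theta\|,\qquad T^*r_\mu=\mu\theta_\mu.$$
For $k=\tilde\theta_\mu-\theta_\mu$, the normal equation gives
$$(\hat T^*\hat T+\mu)k=\hat T^*(\hat b-b-D\theta_\mu)+D^*r_\mu .$$

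Taking the inner product with $k$ shows that $\|\hat Tk\|+\sqrt\mu\|k\|=O_P(n^{-1/2})$, uniformly in $\mu$. So $\|k\|=O_P(1)$ and $\|Tk\|=O_P(n^{-1/2})$, uniformly in $\mu\ge1/n$. Identity (12), with $\tilde\theta_\mu$ in place of $\hat\theta$, now gives the claim with
$$R(\mu)=\langle z,r_\mu\rangle=\sum_{j\ge1}2^{-2j-1}\frac{\mu\sigma_j}{\sigma_j^2+\mu}.$$
This function is increasing. By (13), its term with $j=j(\mu)$ is $\mu^{1/2+o(1)}$. ∎

### A.8 Proof of Theorem 5.1

**(i)** We may take $\gamma<1/2$. By Lemma 5.1(a), $\mu_n>n^{-1/2-\gamma}$ for all large $n$. Hence $R(\mu_n)\ge n^{-1/4-\gamma/2-o(1)}$, and Lemma 5.1(b) gives the claim.

**(ii)** Let $a>1/2$, and consider the event $\|h\|\le\|\theta\|/2$ under $\mathbb Q^1$. On it, $\hat\rho=\rho-Th+o_P(1)$, so $1/4\le\|\hat\rho\|\le1$ outside a set of vanishing probability. By (4), $\hat\theta=\tilde\theta_{\hat\mu}$ with $\hat\mu\le2n^{-a}/\|\theta\|$. Lemma 5.1(a) shows that the probability of this event tends to zero.

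Now let $0<a<1/2$, with target $\mathbb Q^0$. Comparison with $\theta$ in (1) gives
$$\|\hat\rho\|+\lambda\|\hat\theta\|\le\|\xi\|+\lambda\|\theta\|. \tag{14}$$
Thus $\|\hat\theta\|\le\|\theta\|+o_P(1)$ and $Th=o_P(1)$. The range of $T^*$ is dense, so $\langle\theta,h\rangle=o_P(1)$, and therefore $\|h\|=o_P(1)$.

It follows that $\sqrt n\langle e_1,\hat\rho\rangle=\sqrt n\langle e_1,\xi\rangle+o_P(1)$, which has a nondegenerate normal limit. Fix $0<\gamma<1/2-a$. By (4), $\hat\mu\ge n^{-1+\gamma}$ with probability tending to one. Then $\sqrt n\,R(\hat\mu)\to\infty$, and Lemma 5.1(b) gives the claim.

**(iii)** Here $\lambda+\|D\|=O_P(m^{-1})$, and (14) gives $\|\hat\rho\|=O_P(m^{-1/2})$. By (3), $\|T^*\hat\rho\|=O_P(m^{-3/2})$.

Let $j=j(m^{-3/2})$, so that $\sigma_j=m^{-3/4+o(1)}$. On the event $\|\hat\theta\|\le M$,
$$\langle e_{j+1},\xi\rangle=\sigma_j^{-1}\langle e_j,T^*\hat\rho\rangle+\sigma_j\langle e_j,h\rangle+\langle e_{j+1},Dh\rangle=O_P(m^{-3/4+o(1)}).$$
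By (13), $2^{j+1}\sqrt m\,\langle e_{j+1},\xi\rangle=o_P(1)$ on this event. But this variable equals $\sqrt m\,(\mathbb Q_m-\mathbb Q^0)[X_{j+1}]+o_P(1)$, which converges in distribution to $\mathcal N(0,1)$ by the Lindeberg theorem. So for every $M$, the probability that $\|\hat\theta\|\le M$ tends to zero. ∎
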